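# A Square-Root Law for Resilient Distributed Online Optimization under Moving Byzantine Edge Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defence against Byzantine edge attacks proposed by Liu, Tang and Mei lets untrusted messages alter only the push-sum weights of trusted links. Its regret bound has a constant governed by the smallest push-sum mass. This paper asks how small an attacker can make that mass with $k$ messages per round. On sparse undirected trusted networks of $n$ agents, the worst case is $\exp(-\Theta(\sqrt{nk}))$ for all $1\le k\le n$. In particular, one forged message per round can keep the regret linear for $\exp(\Omega(\sqrt n))$ rounds, whatever the stepsizes and although the minimizer never moves. The message is simply the average of the receiver's trusted inputs. The damage comes from moving the attacked edge, since a bounded number of fixed edges costs only a polynomial factor on the same network. For general undirected networks we bound the damage through effective resistance. Finally, a mixing rule with one additional scalar restores polynomial dependence on $n$ under any number of attacked edges.

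## 1 Introduction

### 1.1 Background and motivation

A Byzantine edge attack changes messages in transit while all agents remain honest. Liu, Tang and Mei [1] study zeroth-order distributed online optimization under such attacks, assuming that some links are trusted. Their agents express each accepted untrusted message through trusted states and add the coefficients to the weights of the trusted links. A push-sum correction then restores the unweighted objective. The attacked edges may change every round, and the dynamic regret is sublinear when the minimizers vary slowly.

This design leaves the attacker partial control of the weights. The weights move the push-sum masses, and an agent of very small mass cannot influence the others, because its state is confined to a bounded set. We therefore ask: *how much harm can $k$ messages per round do through the weights alone?*

One message changes a few weights by a factor of at most two, for a single round. One might expect its effect to be polynomial in $n$. The effect turns out to be exponential in $\sqrt n$.

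### 1.2 Literature review

Push-sum originates in [2]. For graphs connected in every round, the general lower bounds on its masses are $\exp(-O(n\log n))$ [3, 4]. The analysis in [1] relies on [4], and does not distinguish one attacked edge from many. For equal-weight averaging, constant degrees give polynomial convergence, whereas fluctuating degrees can make it exponentially slow [5]. Moving edge attacks are also studied in reliable communication, where mobility does not change the required connectivity; see the discussion in [6].

The masses form the law of a time-inhomogeneous random walk. In biased random walks [7, 8], a controller may act at every vertex, so exponential depletion on a path is immediate. Saloff-Coste and Zúñiga [9, 10] ask when changing reversible kernels keep the law comparable to a fixed measure. They prove this for certain uniform rotations of one perturbed edge on a cycle. In the other direction, changing conductances can create a drift [11, 12], and Huang [13] answers a merging question of Saloff-Coste and Zúñiga negatively. Those constructions modify a positive fraction of the sites. We know of no earlier superpolynomial depletion on a fixed path with one modified site per round, and of no sharp dependence on the number of modified sites. Table 1 gives an overview.

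**Table 1.** Effect of perturbed weights on the masses.

| Reference | Perturbation per round | Conclusion |
|---|---|---|
| [3, 4], used in [1] | all weights | mass at least $\exp(-O(n\log n))$ |
| [11–13] | a positive fraction of sites | drift, failure of stability or fast merging |
| [9] | one uniformly rotating edge | stability in the cases treated |
| This work | $k$ fixed receivers on a path | mass at least $n^{-C_k}$ |
| **This work** | **$k$ moving messages, sparse graphs** | **worst-case mass $\exp(-\Theta(\sqrt{nk}))$** |

Our proofs draw on three classical ideas: transport of diffusing particles by a travelling wave [14], series–parallel amplification of reliability [15], and the level-set and logarithmic estimates of De Giorgi and Nash [16, 17].

### 1.3 Contributions

a) We bound the masses from below in terms of the number of accepted untrusted messages. The exponent is $O(\sqrt{nk})$ on sparse graphs, and is controlled by effective resistance in general.

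b) We give a matching attack on the path for every $1\le k\le n$. It follows that, on sparse graphs, the algorithms of [1] need $\exp(\Theta(\sqrt{nk}))$ rounds in the worst case before their average regret becomes small.

c) We show that, for bounded $k$, this effect on the path requires motion. We also remove it by modifying the mixing rule.

Section 2 describes the model, the attack and the modified rule. Section 3 states the results and Section 4 concludes. Proofs are in the appendices.

*Notation.* $\mathbb B$ is the Euclidean unit ball and $\mathcal P_X$ is the projection onto $X$. Entries of vectors and matrices are written $z[i]$ and $F[i,q]$. An edge $(i,q)$ carries messages from $q$ to $i$.

## 2 Preliminaries, Problem Formulation and Algorithm Design

### 2.1 Preliminaries: resilient mixing

Agents $i=1,\dots,n$, with $n\ge2$, choose points $x_t^i\in X\subset\mathbb R^d$ and have local losses $f_t^i$. Put $f_t=\sum_i f_t^i$, choose $x_t^*\in\arg\min_X f_t$, and let $\theta_t=\|x_{t+1}^*-x_t^*\|$. The dynamic regret is
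$$\mathrm{regret}_T^{D,i}=\sum_{t=1}^T\big(f_t(x_t^i)-f_t(x_t^*)\big).$$

**Assumption 1.** $X$ is compact and convex, with $r\mathbb B\subset X\subset M\mathbb B$. The losses are convex, $L$-Lipschitz and fixed in advance.

Let $\delta_t\in(0,r)$ be nonincreasing, with $\delta_{-1}=\delta_0$, and put $X_\delta=(1-\delta/r)X$. Let $\mathcal N_t^i$ be the set of trusted in-neighbors of $i$, including $i$.

**Framework 1** ([1]). Start with $x_0^i\in X_{\delta_0}$ and masses $z_0[i]=1/n$. In round $t$:

1. Agent $i$ accepts an untrusted message if it lies in $X_{\delta_{t-1}}$ and in the smallest coordinate box containing the states $x_t^q$, $q\in\mathcal N_t^i$.
2. It projects each accepted message onto the convex hull of those states, and represents the projection by the convex coefficients of least Euclidean norm.
3. For $q\in\mathcal N_t^i$, the score $s_t[i,q]$ is one plus the sum of the coefficients given to $q$. All other scores are zero.
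4. The scores are returned to the senders, who compute the fluxes
$$F_t[i,q]=z_t[q]\,\frac{s_t[i,q]}{\kappa_t[q]},\qquad \kappa_t[q]=\sum_i s_t[i,q].\tag{1}$$
5. With a stepsize $\alpha_t>0$ and a direction $G_t^i$, agent $i$ sets
$$z_{t+1}[i]=\sum_qF_t[i,q],\quad y_t^i=\sum_q\frac{F_t[i,q]}{z_{t+1}[i]}x_t^q,\quad x_{t+1}^i=\mathcal P_{X_{\delta_t}}\Big(y_t^i-\frac{\alpha_tG_t^i}{z_{t+1}[i]}\Big).\tag{2}$$

The masses are positive and sum to one.

**Assumption 2.** There is a constant $L_G$ such that $\|G_t^i\|\le L_G$ and, for every deterministic $u\in X_{\delta_t}$,
$$\mathbb E[f_t^i(y_t^i)-f_t^i(u)]\le\mathbb E\langle G_t^i,y_t^i-u\rangle+L_G\delta_t .$$
Moreover, $G_t^i=0$ when $f_t^i\equiv0$.

This covers exact subgradients and both estimators of [1]. The randomized two-point difference has norm at most $dL$, and is unbiased for the gradient of a convex function within $L\delta_t$ of $f_t^i$. The coordinate difference has error $O(\sqrt d\,\delta_t)$ when second derivatives are bounded.

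### 2.2 Problem formulation: attacks on the weights

**Assumption 3.** In every round the trusted graph is undirected and connected. The degrees $D_i=|\mathcal N_t^i|$ do not depend on $t$.

**Assumption 4.** At most $k\ge1$ untrusted messages are accepted per round in the whole network.

Let $m=\sum_iD_i$. Let $R\le n-1$ be the largest effective resistance between two agents in any of the trusted graphs, with unit resistances on the edges. A family of networks is *sparse* if $m=O(n)$.

**Remark 1 (Role of the assumptions).** Assumption 3 isolates the effect of untrusted messages. Without them, $z_{t+1}[i]/D_i$ is an average of the numbers $z_t[q]/D_q$, so
$$z_t[i]/D_i\ge n^{-2}\quad\text{for all }i,t.\tag{3}$$
Assumption 4 counts truthful untrusted messages as well as forged ones, since both change the scores.

### 2.3 Algorithm design

#### 2.3.1 The centroid attack

Let the trusted graph be the path $1,\dots,n$ with self-loops. To *attack site* $i\in\{3,\dots,n-2\}$, the adversary delivers
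$$\tfrac13\big(x_t^{i-1}+x_t^i+x_t^{i+1}\big)$$
over the untrusted edge $(i,1)$. The time-varying communication graph has no untrusted edges other than those attacked in the current round.

This message is always accepted. Its coefficients are $(\frac13,\frac13,\frac13)$, since that vector represents it and has least norm in the whole simplex. All three scores of agent $i$ therefore become $4/3$, whatever the states are.

Consequently $z_t$ is the law of a walk $\xi_t$. Away from attacked sites, it moves from $x$ uniformly to a site within distance one, possibly $x$ itself. Within distance one of an attacked site $i$, it moves to $i$ with probability $2/5$ and to each of its two other options with probability $3/10$. Sites attacked in the same round will always be at least three apart. We also consider this walk on $\mathbb Z$, and on the half-line $\{1,2,\dots\}$, where only sites $i\ge3$ are attacked.

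#### 2.3.2 Mixing with a reserve

**Framework 2.** Fix $\varrho\in(0,1)$. Each agent also maintains the mass it would have without untrusted messages:
$$z_0^\circ[i]=1/n,\qquad z_{t+1}^\circ[i]=\sum_{q\in\mathcal N_t^i}z_t^\circ[q]/D_q .$$
On trusted edges, (1) is replaced by
$$F_t[i,q]=\varrho\,\frac{z_t^\circ[q]}{D_q}+\big(z_t[q]-\varrho z_t^\circ[q]\big)\frac{s_t[i,q]}{\kappa_t[q]}.\tag{4}$$
The other steps are unchanged. Thus the scores steer only the mass in excess of a reserve.

## 3 Depletion of Mass and Growth of Regret

We first determine how small the masses of Framework 1 can become, and deduce regret bounds. We then analyze Framework 2 and compare fixed with moving attacks.

### 3.1 Theoretical analysis for Framework 1

Define
$$\Gamma=\min\Big\{20\sqrt{km},\ 15\max\{\sqrt{kR},k\}\log_2n\Big\}.$$

**Theorem 1 (Lower bound on the masses).** Under Assumptions 3–4, every run of Framework 1 satisfies, for all $t\ge0$ and all trusted edges $(i,q)$,
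$$z_t[q]\ge F_t[i,q]\ge\frac{e^{-\Gamma}}{n^2(1+k)}.$$

*Proof:* See Appendix B.

The matching attack rests on two lemmas. A *word* $g$ is a finite sequence whose letters are sites of $\mathbb Z$ or the symbol "idle". It specifies at most one attacked site in each of $|g|$ rounds. For the walk on $\mathbb Z$, put
$$m_g(x)=\mathbb E_x[\xi_{|g|}-x],\qquad \mu(g)=\sum_{x\in\mathbb Z}m_g(x).$$
The sum has finitely many nonzero terms. It is the total displacement produced when each site initially holds unit mass.

**Lemma 1 (Amplification).** $\sup_g\mu(g)/|g|=\infty$.

*Proof:* See Appendix C.

**Lemma 2 (Sweeping).** There are absolute constants $\tau,T_0,\ell_0\ge3$ such that the following holds for every integer $\ell\ge\ell_0$. There exist
$$\frac1{2\sqrt{\ell T_0}}\le\lambda\le\frac1\tau,\qquad T_*\le T_0\ell^{5/4},$$
with $T_*$ a positive multiple of $\tau$, and a random attack schedule on the half-line with these properties:

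a) It consists of independent blocks of $\tau$ rounds, and its law is $T_*$-periodic in time.

b) The sites attacked in any one round are congruent modulo $\ell$.

c) For all multiples $s\le t$ of $\tau$ and all sites $x$, averaging over the schedule and the walk,
$$\mathbb E\big[e^{-\lambda(\xi_t-x)}\mid\xi_s=x\big]\le4\,e^{\ell^{1/4}}\,2^{-(t-s)/T_*}.\tag{5}$$

*Proof:* See Appendix D.

**Theorem 2 (Matching attack).** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and every integer $1\le k\le n$, some deterministic periodic centroid attack on the path, with at most $k$ messages per round, gives
$$\sum_{i\le3n/4}z_t[i]\le e^{-c\sqrt{nk}}\qquad\text{for all }t\ge n^3 .$$
The schedule of attacked sites depends only on $n$ and $k$.

*Proof:* See Appendix E.

**Remark 2 (Origin of the square root).** The following picture is only a guide to the proofs. An attacker who could remove mass at $k$ sites per round would impose a killing rate of order $k/n$. Diffusion against this rate decays over a length $\sqrt{n/k}$, so the exponent across $n$ sites is $\sqrt{nk}$. Theorem 1 shows that reweighting is no stronger than such removal. Theorem 2 shows that small nearest-neighbor changes are as strong, up to a constant in the exponent.

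The next lemma converts a bound on the fluxes into a regret bound. Below, $K$ depends only on $L,L_G,M,r$.

**Lemma 3.** Let Assumptions 1–3 hold. Run (2) with fluxes supported on trusted edges, such that $\sum_iF_t[i,q]=z_t[q]$ and $F_t[i,q]\ge\zeta>0$ on every trusted edge. With $\alpha_t=1/\sqrt{t+1}$ and $\delta_t=\delta_0/\sqrt{t+1}$, every agent satisfies
$$\mathbb E\big[\mathrm{regret}_T^{D,i}\big]\le Kn^3\zeta^{-2}\sqrt T+2M\sum_{t=1}^T\frac{\theta_t}{\alpha_t}.$$

*Proof:* See Appendix F.

**Theorem 3 (Regret).** Consider Framework 1 under Assumptions 1–2.

i) Under Assumptions 3–4 and with the parameters of Lemma 3,
$$\mathbb E\big[\mathrm{regret}_T^{D,i}\big]\le Kn^7(1+k)^2e^{2\Gamma}\sqrt T+2M\sum_{t=1}^T\frac{\theta_t}{\alpha_t}.$$

ii) Under the attack of Theorem 2 and with $x_0^i=0$, there are linear losses with $\theta_t\equiv0$ such that, for all choices of $\alpha_t$ and $\delta_t$, every run satisfies
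$$\mathrm{regret}_T^{D,n}\ge\frac{nLr}{8}\,T\qquad\text{whenever }\ 2n^3\le T\le\frac r{2M}e^{c\sqrt{nk}}.$$

*Proof:* See Appendix G.

Thus, on sparse networks with a fixed minimizer, the worst-case horizon needed for small average regret is $\exp(\Theta(\sqrt{nk}))$. Over all networks satisfying Assumption 3, the exponent is determined up to a factor $\log n$. If $R$ and $k$ are bounded, the dependence on $n$ is polynomial.

**Remark 3 (Size of the constants).** Lemma 1 is proved by contradiction, so $c$ and $n_0$ are not explicit, and $c$ may be very small. Theorem 2 describes growth in $n$. It does not predict failure at the network sizes simulated in [1].

### 3.2 Theoretical analysis for Framework 2

**Theorem 4.** Let Assumptions 1–3 hold and use the parameters of Lemma 3. For any number of attacked edges, Framework 2 satisfies
$$\mathbb E\big[\mathrm{regret}_T^{D,i}\big]\le Kn^7\varrho^{-2}\sqrt T+2M\sum_{t=1}^T\frac{\theta_t}{\alpha_t}.$$

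*Proof:* See Appendix G.

### 3.3 Comparison between fixed and moving attacks

**Theorem 5.** Run Framework 1 on the trusted path under Assumption 4. Suppose that all accepted untrusted messages go to a fixed set of at most $k$ agents, with arbitrary contents and timing. Then $F_t[i,q]\ge n^{-C_k}$ on all trusted edges, where $C_k$ depends only on $k$.

*Proof:* See Appendix H.

By Lemma 3, one fixed attacked edge on the path costs a polynomial factor in the regret. One moving edge costs $\exp(\Theta(\sqrt n))$.

**Remark 4 (Changing conductances).** Each kernel of the centroid attack is reversible, with conductances $w_iw_q$, where $w_i=4/3$ at attacked sites and $w_i=1$ elsewhere. Theorem 2 therefore shows that stability in the sense of [9, 10] can fail by a factor $\exp(\Omega(\sqrt n))$, even if the conductances differ from one only around a single vertex at a time. By Theorem 1, this exponent has the largest possible order.

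## 4 Conclusion

Confining untrusted messages to the mixing weights preserves the asymptotic regret rate, but can delay it for $\exp(\Theta(\sqrt{nk}))$ rounds on sparse trusted networks. One moving message per round already causes a superpolynomial delay, and a reserve of mass prevents it. It remains open to obtain useful explicit constants for the attack and to close the logarithmic gap on dense graphs.

## Appendix A. Commonly used results

**Lemma A1** (see [18, Chapter 2]). Let $a\ne b$ be vertices of a finite connected graph. The unit current $I$ from $a$ to $b$ is antisymmetric and satisfies $|I|\le1$. Its net outflow is $1$ at $a$, $-1$ at $b$ and zero elsewhere. The sum of $I^2$ over undirected edges is the effective resistance $R_{ab}$, and $R_{ab}\le\operatorname{dist}(a,b)$.

**Lemma A2** (Gambler's ruin). The walk with steps uniform on $\{-1,0,1\}$, started at $1$, reaches $l\ge1$ before $0$ with probability $1/l$. Given this event, its mean hitting time is $(l^2-1)/2$.

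**Lemma A3.** Let $\chi(x)=e^{-x}-1+x\ge0$. Then $xy\le\chi(x)+y^2$ for all $x\in\mathbb R$ and $y<1$.

Indeed, $\sup_x(xy-\chi(x))=y+(1-y)\ln(1-y)\le y^2$.

## Appendix B. Proof of Theorem 1

Write $\kappa_t[q]=D_q+e_t[q]$. Each accepted message adds total score one, so $e_t\ge0$ and $\sum_qe_t[q]\le k$. Put
$$v_t[q]=\ln\frac{\kappa_t[q]}{z_t[q]},\qquad \operatorname{vol}S=\sum_{q\in S}D_q,\qquad\Lambda_0=\ln\big(n^2(1+k)\big).$$
On trusted edges $F_t[i,q]\ge e^{-v_t[q]}$, so it suffices to prove $v_t\le\Lambda_0+\Gamma$. Initially $v_0\le\Lambda_0$. Also $\min_qv_t[q]\le\Lambda_0$ for every $t$, because $\sum_q\kappa_t[q]\le n^2+k$ and $\sum_qz_t[q]=1$.

**Lemma B1.** Let $\Lambda\ge\Lambda_0$ and $W\ge2$, and suppose that $\operatorname{vol}\{v_t>\Lambda\}\le W$ for all $t$. Put
$$\gamma=W\ln(1+k/W),\qquad R'=\tfrac12\min\{R+1,W\},\qquad h=2\max\{\sqrt{\gamma R'},\gamma\}.$$
Then $\operatorname{vol}\{v_t>\Lambda+5h\}\le W/4$ for all $t$.

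*Proof.* Let $Y_t=\sum_qD_q(v_t[q]-\Lambda)_+$, so that $Y_0=0$. Fix $t$ and set
$$w_q=(v_t[q]-\Lambda)_+,\qquad \tilde w_i=-\ln\Big(\frac1{D_i}\sum_{q\in\mathcal N_t^i}e^{-w_q}\Big)\ge0 .$$
Since $z_{t+1}[i]\ge\sum_{q\in\mathcal N_t^i}e^{-v_t[q]}\ge D_ie^{-\Lambda-\tilde w_i}$, we have
$$v_{t+1}[i]-\Lambda\le\tilde w_i+\ln\big(1+e_{t+1}[i]/D_i\big).$$
Multiply by $D_i$ and sum over the set $\{v_{t+1}>\Lambda\}$. Its volume is at most $W$. By Jensen's inequality and the monotonicity of $W\ln(1+k/W)$, the logarithms contribute at most $\gamma$. Each $q$ belongs to exactly $D_q$ neighborhoods, so
$$Y_{t+1}\le Y_t-\mathcal D+\gamma,\qquad\mathcal D=\sum_i\sum_{q\in\mathcal N_t^i}(w_q-\tilde w_i).\tag{B.1}$$
The definition of $\tilde w_i$ gives $\sum_{q\in\mathcal N_t^i}(e^{-(w_q-\tilde w_i)}-1)=0$. Hence
$$\mathcal D=\sum_i\sum_{q\in\mathcal N_t^i}\chi(w_q-\tilde w_i)\ge0 .$$

If $\max w\le h$, then (B.1) gives $Y_{t+1}\le Wh+h/2\le\frac54Wh$.

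Otherwise choose $a$ with $w_a>h$, and let $b$ be a nearest vertex with $w_b=0$. All degrees are at least two, so $\operatorname{dist}(a,b)\le W/2$. Let $I$ be the unit current from $a$ to $b$. Define $\phi[i,q]=\frac12I(q\to i)$ on edges, $\phi[a,a]=\frac12$ and $\phi[b,b]=-\frac12$, with all other entries zero. Every row of $\phi$ sums to zero. Column $a$ sums to $1$, column $b$ to $-1$, and the others to zero. Therefore
$$w_a=\sum_{i,q}\phi[i,q](w_q-\tilde w_i),\qquad\sum_{i,q}\phi[i,q]^2=\frac{R_{ab}+1}2\le R'.$$
Apply Lemma A3 with $y=\eta\phi[i,q]$, where $\eta=\min\{1,\sqrt{\gamma/R'}\}$. This gives
$$\mathcal D\ge\eta h-\eta^2R'\ge2\gamma-\gamma=\gamma,$$
and so $Y_{t+1}\le Y_t$.

By induction $Y_t\le\frac54Wh$ for all $t$. Markov's inequality finishes the proof. $\square$

Starting at $\Lambda_0$, apply Lemma B1 successively with $W=m,m/4,m/16,\dots$ while $W\ge2$. The final level set has volume below two, so it is empty. It remains to add up the increments $5h$.

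Since $\ln(1+x)\le\min\{x,\sqrt x\}$, we have $\gamma\le\min\{k,\sqrt{kW}\}$. Thus $h\le2\sqrt{kW}$, and the increments sum to at most $20\sqrt{km}$. Also $h\le2\max\{\sqrt{kR},k\}$, and there are at most $\log_4(m/2)+1\le\frac32\log_2n$ increments. This gives the second expression in $\Gamma$. $\square$

## Appendix C. Proof of Lemma 1

Let $\beta=\sup_g\mu(g)/|g|$. We show that $\beta>0$, and then that a finite $\beta$ could be exceeded.

An attack at $i$ produces drift $1/10$ at $i-1$, drift $-1/10$ at $i+1$, and none elsewhere. Start from unit masses and attack site $0$. The total displacement is zero, and the masses at $0$ and $2$ become $6/5$ and $29/30$. Attacking site $1$ next gives
$$\mu\big((0,1)\big)=\tfrac1{10}\big(\tfrac65-\tfrac{29}{30}\big)=\tfrac7{300}>0 .$$

Suppose that $\beta<\infty$. For $a>0$ define
$$h(y)=1+a\operatorname{sech}y,\qquad\Psi(y)=\int_{-\infty}^y(h-1),\qquad b=\frac{h-1-h'}{3h}>0 .$$
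Then $\Psi$ increases from $0$ to $\pi a$. Since $\int h'/h=0$,
$$\int b=\frac13\int\Big(1-\frac1h\Big)<\frac13\int(h-1)=\frac{\pi a}3 .$$
By continuity, we can take $a$ slightly above $3\beta/\pi$ so that $\int b<\beta<\pi a/3$. Choose a word $g$, with $\tau=|g|$ and $\mu=\mu(g)$, such that $\mu/\tau>\int b$. Implied constants below depend only on $a$ and $g$.

*A travelling family of copies of $g$.* Let $N$ be a large integer, $J=N^3$ and $c_j=j\tau/(3N)$. Form a random word from $J$ independent blocks of $\tau$ rounds, indexed by $0\le j<J$. Block $j$ is the translate of $g$ by $l\in\mathbb Z$ with probability
$$\frac\tau{\mu N}\,b\Big(\frac{l-c_j}N\Big),$$
and is idle otherwise. These probabilities sum to $(\tau/\mu)\int b+O(1/N)<1$.

Let $Z_j$ be the position after $j$ blocks. Averaged over the word, it is a Markov chain. Given $Z_j=x$, put $y=(x-c_j)/N$ and $\Delta=Z_{j+1}-x$. Only boundedly many translates can affect this step. The functions $b,b',\Psi',\Psi'',\Psi'''$ are all $O(\operatorname{sech}y)$. Hence $|\Delta|\le\tau$ and
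$$\mathbb E\Delta=\frac\tau Nb(y)+O(N^{-2}\operatorname{sech}y),\qquad\mathbb E\Delta^2=\frac{2\tau}3+O(N^{-1}).$$
Set $U_j(x)=x+N\Psi((x-c_j)/N)$. Taylor's formula gives
$$\mathbb E\big[U_{j+1}(x+\Delta)\big]-U_j(x)=\frac\tau N\Big(bh-\frac{h-1}3+\frac{h'}3\Big)(y)+O(N^{-2}\operatorname{sech}y).\tag{C.1}$$
The expression in parentheses vanishes by the definition of $b$.

*Fluctuations.* The process $U_j(Z_j)$ has bounded increments and drift $O(N^{-2})$ per block. It differs from $Z_j$ by at most $\pi aN$. Thus $\mathbb E_x(Z_j-x)^2=O(N^3)$, uniformly in $x$ and $j\le J$. By Chebyshev's inequality, uniformly in $p\in\mathbb R$,
$$\sum_x\mathbb P_x\big(|Z_j-x|\ge|p-x|\big)=O(N^{3/2}).$$
Integrating against $|\varphi'(p)|$ shows that every $C^1$ function $\varphi$ satisfies
$$\sum_x\mathbb E_x|\varphi(Z_j)-\varphi(x)|\le O(N^{3/2})\int|\varphi'|.\tag{C.2}$$

*Total displacement.* By (C.2), $\sum_x\mathbb E_x\operatorname{sech}((Z_j-c_j)/N)=O(N^{3/2})$. So the errors in (C.1), summed over all blocks and starting sites, total $O(N^{5/2})$. Applying (C.2) also to $\varphi=N\Psi((\cdot-c_J)/N)$ gives
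$$\begin{aligned}\sum_x\mathbb E_x[Z_J-x]&=N\sum_x\Big[\Psi\Big(\frac xN\Big)-\Psi\Big(\frac{x-c_J}N\Big)\Big]+O(N^{5/2})\\&=\pi aN\big(c_J+O(1)\big)+O(N^{5/2})=J\tau\Big(\frac{\pi a}3+O(N^{-1/2})\Big).\end{aligned}$$
The quantity $\sum_x|m_{g'}(x)|$ is bounded over all words $g'$ of a given length. Hence the left side is the expectation of $\mu$ for the random word. For large $N$, some realization $g'$ has $\mu(g')/|g'|>\beta$, a contradiction. $\square$

## Appendix D. Proof of Lemma 2

### D.1 Pushes

By Lemma 1, fix a word $g$ ending in two idle letters, with $\tau=|g|$ and $\mu=\mu(g)\ge10^5\tau$. Let $r_g$ be $\tau$ plus the largest absolute value of a site in $g$. The translate of $g$ by $l$ cannot affect a walk started at $x$ unless $|x-l|\le r_g$.

Fix an integer $N\ge\max\{128,2r_g+1\}$ that is sufficiently large in terms of $g$, and let $\ell\ge N$. A *push centered at* $o\in\mathbb R$ is the following block of $\tau$ rounds. Select $l\in\mathbb Z$ with probability
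$$\nu(l)=\frac{e^{-|l-o|/N}}{3N},$$
and stay idle with the remaining probability. If $l$ is selected, run all translates of $g$ by elements of $l+\ell\mathbb Z$ simultaneously, omitting sites below $3$. The law of a push is unchanged when $o$ is shifted by $\ell$.

We claim that, from every site $x\ge1$, the displacement $\Delta$ during a push satisfies
$$|\Delta|\le\tau,\qquad\mathbb E\Delta\ge0,\qquad\mathbb E\Delta^2\le\tau,\qquad\mathbb E\Delta\ge\frac\mu{17N}\ \text{ if }|x-o|\le N.\tag{D.1}$$

Put $\bar\nu(l)=\sum_{j\in\mathbb Z}\nu(l+j\ell)$. This is $O(1/N)$ uniformly in $\ell\ge N$, so the attack affects the walk with probability $O(1/N)$. Without attack, $(\xi_t-x)^2$ grows in conditional expectation by $2/3$ at sites above $1$, and by $(3-2x)/2\le1/2$ at site $1$. Thus $\mathbb E\Delta^2\le2\tau/3+O(1/N)\le\tau$.

If $x>\tau$, the two idle letters ensure that neither the boundary nor the omitted sites matter. At most one translate can affect the walk, and $\bar\nu(x-l)/\bar\nu(x)=1+O(1/N)$ for $|l|\le r_g$. Therefore
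$$\mathbb E\Delta=\sum_lm_g(l)\bar\nu(x-l)\ge\tfrac12\mu\bar\nu(x)\ge\tfrac12\mu\nu(x).$$
Since $6e<17$, this gives both drift bounds.

If $x\le\tau$, the unattacked walk visits site $1$ before its last move with probability at least $3^{-\tau}$, and has drift $1/2$ there. So $\mathbb E\Delta\ge3^{-\tau}/2-O(1/N)\ge\mu/(17N)$. This proves (D.1).

Use $e^y\le1+y+y^2$ for $|y|\le1$. By (D.1), any sequence of independent pushes of total duration $T$ satisfies
$$\mathbb E_xe^{-\lambda(\xi_T-x)}\le e^{\lambda^2T}\qquad(0\le\lambda\le1/\tau),\tag{D.2}$$
and hence
$$\mathbb P_x(\xi_T\le x-u)\le e^{-u^2/(4T)}\qquad(0\le u\le2T/\tau).\tag{D.3}$$

### D.2 Sweeps

A *$(w,T,p)$-sweep at $o$* is a sequence of independent pushes of total duration $T$ such that $\mathbb P_x(\xi_T<o+w)\le p$ for every site $x\ge o$.

Let $J=\lceil17N^2/\mu\rceil$ and $T_0=J\tau$. For large $N$ we have $J\ge N\ge\tau$ and $T_0\le18\cdot10^{-5}N^2$. We construct, at every $o$ and for every $j\ge0$, a sweep with
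$$w_j=(16^j+8^j)\frac N4,\qquad T_j=32^jT_0,\qquad p_j=\frac{e^{-2^j}}{48}.$$

*Level zero.* Use $J$ pushes centered at $o$. Decompose the displacement at the ends of pushes into a martingale and a nondecreasing drift. By Kolmogorov's inequality, the martingale stays in $(-N/4,N/4)$ except with probability $16T_0/N^2\le p_0$.

On this event the observed positions stay above $o-N/4$. If one of them exceeds $o+N$, the final position exceeds $o+N/2$. Otherwise (D.1) gives total drift at least $J\mu/(17N)\ge N$, with the same conclusion. Note that $w_0=N/2$.

*From level $j$ to level $j+1$.* Put $u_j=8^jN/8$. By (D.3), a level-$j$ sweep moves the walk left by $u_j$ or more with probability at most
$$\exp\big(-2^jN^2/(256T_0)\big)\le e^{-10\cdot2^j}\le p_j^2 .$$
Run the level-$j$ sweep at $o$ and then at $o-u_j$. A walk started at $x\ge o$ can end below $o+w_j-u_j$ in only three ways:

- The first sweep ends below $o-u_j$.
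- The first ends in $[o-u_j,o+w_j)$, and the second fails.
- The first ends at or above $o+w_j$, and the second moves the walk left by more than $u_j$.

Each has probability at most $p_j^2$. The pair is therefore a $(w_j-u_j,2T_j,3p_j^2)$-sweep. Concatenate sixteen pairs, advancing the origin by $w_j-u_j$ each time. Since $16(w_j-u_j)=w_{j+1}$ and $48p_j^2=p_{j+1}$, this is the required sweep.

### D.3 The exponential moment

Let $\ell\ge\ell_0=\max\{N,16T_0\}$. Take the least $j$ with $16^jN/4\ge2\ell$, so that $16^j<128\ell/N\le\ell$. Set
$$T_*=T_j,\qquad\lambda=\frac1{2\cdot4^j\sqrt{T_0}} .$$
These satisfy the bounds stated in Lemma 2. In addition, $2\lambda\le1/\tau$, $\lambda\ell\ge2$ and $4\lambda^2T_*=2^j\le\ell^{1/4}$.

The schedule repeats independent copies of the level-$j$ sweep at $0$, so a) and b) hold. By spatial periodicity, this sweep is also a sweep at every multiple of $\ell$. It therefore moves a walk from any site at least $\ell$ to the right, except with probability $p_j$. By the Cauchy–Schwarz inequality and (D.2),
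$$\mathbb E_xe^{-\lambda(\xi_{T_*}-x)}\le e^{-\lambda\ell}+\big(p_je^{4\lambda^2T_*}\big)^{1/2}\le e^{-2}+48^{-1/2}<\tfrac12 .$$
The interval $[s,t]$ contains at least $(t-s)/T_*-2$ complete sweeps. The remaining pushes last less than $2T_*$ rounds, and by (D.2) contribute a factor of at most $e^{\ell^{1/4}}$. This proves (5). $\square$

## Appendix E. Proof of Theorem 2

Let $n\ge\ell_0$ and $\ell=\max\{\ell_0,\lceil n/k\rceil\}$. Restrict the schedule of Lemma 2 to the sites $3,\dots,n-2$. At most $\lceil n/\ell\rceil\le k$ sites are attacked per round. Since $\ell\le\min\{n,\ell_0n/k\}$,
$$\lambda n\ge\frac{\sqrt{nk}}{2\sqrt{\ell_0T_0}},\qquad T_*\le T_0n^{5/4}.\tag{E.1}$$

Write the right side of (5) as $H(t-s)$. A block started outside $Z=\{x\ge n-\tau-2\}$ has the same law on the path as on the half-line.

Let $t$ be a multiple of $\tau$. Decompose according to the last block before time $t$ that starts in $Z$, if there is one. If that block ends at time $s$, then $\xi_s\ge n-2\tau-2$, and all later blocks start outside $Z$. Hence, from every starting site,
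$$\mathbb Ee^{-\lambda\xi_t}\le H(t)+e^{-\lambda(n-2\tau-2)}\sum_{s=\tau,2\tau,\dots,t}H(t-s).$$
Put $t_1=(2n+1)T_*$. For $t\ge t_1$, the right side is at most $CT_*e^{\ell^{1/4}-\lambda n}$, with $C$ absolute. Times inside a block cost a further factor $e^{\lambda\tau}\le e$. Enlarging $C$, we obtain
$$\mathbb P(\xi_t\le3n/4)\le CT_*e^{\ell^{1/4}-\lambda n/4}\qquad(t\ge t_1).\tag{E.2}$$

To remove the randomness, let $S_1,S_2$ be the first two segments of length $t_1$ of the schedule. They are independent and identically distributed. Given these segments, sum the probability of $\{\xi_t\le3n/4\}$ over all starting sites, all $t_1\le t\le2t_1$, and the two orders $S_1S_2$ and $S_2S_1$. By (E.1)–(E.2), the expectation of this sum is at most $e^{-c\sqrt{nk}}$, for an absolute $c>0$ and all large $n$.

Fix a realization for which the sum obeys this bound, and play $S_1S_2S_1S_2\cdots$. Every $t\ge t_1$ lies in the second of two consecutive segments. Conditioning on the position at the start of the first gives the claim. Finally, $t_1\le n^3$ for large $n$. $\square$

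## Appendix F. Proof of Lemma 3

We use the standard weighted-variance argument; compare [5]. Note that $z_t[i]\ge\zeta$ and $y_t^i\in X_{\delta_t}$. Put $Q_t(u)=\sum_iz_t[i]\|x_t^i-u\|^2$. Expanding squares gives
$$\sum_iz_{t+1}[i]\|y_t^i-u\|^2=Q_t(u)-\sum_{i,q}F_t[i,q]\|x_t^q-y_t^i\|^2.\tag{F.1}$$

*Disagreement.* Let $\sigma_t^2=\min_uQ_t(u)$ and $\omega_t=\max_{i,q}\|x_t^i-x_t^q\|$. Then $\sigma_t\le\omega_t\le2\sigma_t/\sqrt\zeta$. Join two agents attaining $\omega_t$ by a simple trusted path. Along each of its edges, write
$$x_t^q-x_t^i=(x_t^q-y_t^i)-(x_t^i-y_t^i).$$
This uses at most $2n$ distinct terms of the last sum in (F.1). By the Cauchy–Schwarz inequality, that sum is at least $\zeta\omega_t^2/(2n)$. Since $\|x_{t+1}^i-y_t^i\|\le\alpha_tL_G/z_{t+1}[i]$,
$$\sigma_{t+1}\le\Big(1-\frac\zeta{4n}\Big)\sigma_t+\alpha_tL_G\sqrt{n/\zeta}.$$
With $\sigma_0\le M$, this yields
$$\sum_{t=1}^T\omega_t\le8n^{3/2}\zeta^{-2}\Big(M+L_G\sum_{t=0}^T\alpha_t\Big).\tag{F.2}$$

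*Descent.* Let $u_t=(1-\delta_t/r)x_t^*$. Nonexpansiveness of the projection and (F.1) give
$$Q_{t+1}(u_t)\le Q_t(u_t)-2\alpha_t\sum_i\langle G_t^i,y_t^i-u_t\rangle+\alpha_t^2L_G^2n/\zeta .$$
On $X$, each $Q_t$ takes values in $[0,4M^2]$ and is $4M$-Lipschitz. Also $\|u_{t+1}-u_t\|\le\theta_t+M(\delta_t-\delta_{t+1})/r$. Dividing by $2\alpha_t$ and summing gives
$$\sum_{t=1}^T\sum_i\langle G_t^i,y_t^i-u_t\rangle\le\frac{4M^2}{\alpha_T}+2M\sum_{t=1}^T\frac{\theta_t}{\alpha_t}+\frac{nL_G^2}{2\zeta}\sum_{t=1}^T\alpha_t.\tag{F.3}$$
For any agent $j$,
$$f_t(x_t^j)-f_t(x_t^*)\le\sum_i\big[f_t^i(y_t^i)-f_t^i(u_t)\big]+nL(\omega_t+M\delta_t/r).$$
Take expectations and apply Assumption 2, (F.2) and (F.3). $\square$

## Appendix G. Proof of Theorems 3–4

Theorem 3 i) follows from Theorem 1 and Lemma 3.

For ii), let $S=\{i\le3n/4\}$ and $\varepsilon=e^{-c\sqrt{nk}}$. Set $f_t^i(x)=Lx[1]$ if $i\in S$ and $t\ge n^3$, and $f_t^i\equiv0$ otherwise. A point minimizing $x[1]$ on $X$ minimizes every $f_t$, so we may take $\theta_t\equiv0$. All states are zero up to time $n^3$.

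Define $p_t=0$ for $t\le n^3$, and afterwards
$$p_{t+1}[i]=1\quad(i\in S),\qquad p_{t+1}[i]=\sum_q\frac{F_t[i,q]}{z_{t+1}[i]}\,p_t[q]\quad(i\notin S).$$
Agents outside $S$ have $x_{t+1}^i=y_t^i$, so $\|x_t^i\|\le Mp_t[i]$ by induction. Theorem 2 gives $z_{t+1}^\top p_{t+1}\le z_t^\top p_t+\varepsilon$. Hence $z_t^\top p_t\le t\varepsilon$.

Under the centroid attack, $s_t[i,q]$ is the same for all $q\in\mathcal N_t^i$. Each agent thus averages over its neighborhood with weights proportional to the common numbers $z_t[q]/\kappa_t[q]$. For a nonincreasing sequence, such an average over $\mathcal N_t^i$ is at least the average over $\{i,i+1\}$, which is at least the average over $\mathcal N_t^{i+1}$. So $p_t[i]$ is nonincreasing in $i$, and
$$\|x_t^n\|\le Mp_t[n]\le Mz_t^\top p_t\le Mt\varepsilon\le r/2\qquad(t\le T).$$
For $t\ge n^3$ we have $\min_Xf_t\le-|S|Lr$. Each such round contributes at least $|S|Lr/2\ge nLr/4$ to the regret of agent $n$. There are at least $T/2$ of them, which proves ii).

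For Theorem 4, induction in (4) gives $z_t\ge\varrho z_t^\circ$ and $\sum_iF_t[i,q]=z_t[q]$. Applying (3) to $z_t^\circ$ shows that every trusted flux is at least $\varrho/n^2$. Now use Lemma 3. $\square$

## Appendix H. Proof of Theorem 5

Constants may depend on $k$. By Theorem 1, we may assume that $n$ is large in terms of $k$.

Let $U$ consist of the sites within distance one of the fixed receivers, so $|U|\le3k$. Put $\psi_q=1/(1+k)$ on $U$ and $\psi_q=1$ elsewhere. Define $P[i,q]=\psi_q/D_i$ for $|i-q|\le1$, and zero otherwise. The matrix $P$ is substochastic and reversible with respect to $D_i\psi_i$. The vector $\rho_t[i]=z_t[i]/D_i$ satisfies $\rho_{t+1}\ge P\rho_t$. We show that every entry of $P^{4n^2}$ is at least $n^{-O(1)}$.

*Waiting.* Some interval of $l=\Omega(n)$ sites avoids $U\cup\{1,n\}$. The top eigenvalue of $P$ is therefore at least
$$\frac{1+2\cos(\pi/(l+1))}3=1-O(n^{-2}).$$
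The unit Perron vector of the symmetrization of $P$ has an entry of size at least $n^{-1/2}$, say at $o$. The spectral decomposition gives $P^s[o,o]=\Omega(1/n)$ for even $s\le4n^2$. One self-loop extends this to odd $s$.

*Travelling.* Cut the route from a site $i$ to $o$ at the points of $U$, obtaining at most $3k+1$ segments. By Lemma A2, the unattacked walk crosses a segment of length $l$ without returning to its initial point with probability at least $1/(3l)$. The conditional mean duration is at most $l^2$.

Hence, with probability at least $\frac12(3n)^{-3k-1}$, the walk reaches $o$ within $2n^2$ steps and lands in $U$ at most $3k+1$ times. It follows that $P^{s_i}[i,o]\ge n^{-O(1)}$ for some $s_i\le2n^2$. Reversibility gives a bound of the same form for $P^{s_i}[o,i]$.

Combining the two estimates,
$$P^{4n^2}[i,j]\ge P^{s_i}[i,o]\;P^{4n^2-s_i-s_j}[o,o]\;P^{s_j}[o,j]\ge n^{-O(1)}.$$
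Since $\max_j\rho_t[j]\ge1/(3n)$ at all times, $\rho_t\ge n^{-O(1)}$ for $t\ge4n^2$. For earlier times, $\rho_t\ge P^t\mathbf 1/(3n)\ge P^{4n^2}\mathbf 1/(3n)$. Finally, $F_t[i,q]\ge\rho_t[q]/(1+k)$ on trusted edges. $\square$

## References

[1] Y. Liu, Y. Tang, W. Mei. Zeroth-order algorithms for distributed online optimization against Byzantine edge attacks. arXiv:2511.05104.

[2] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.

[3] A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automat. Control* 60, 2015.

[4] G. Scutari, Y. Sun. Distributed nonconvex constrained optimization over time-varying digraphs. *Math. Program.* 176, 2019.

[5] A. Olshevsky, J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. *IEEE Trans. Automat. Control* 58, 2013.

[6] O. Fischer, M. Parter. Distributed CONGEST algorithms against mobile adversaries. arXiv:2305.14300.

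[7] Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. *Combinatorica* 16, 1996.

[8] J. Haslegrave, T. Sauerwald, J. Sylvester. Time dependent biased random walks. *ACM Trans. Algorithms* 18, 2022.

[9] L. Saloff-Coste, J. Zúñiga. Time inhomogeneous Markov chains with wave-like behavior. *Ann. Appl. Probab.* 20, 2010.

[10] L. Saloff-Coste, J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. In *Surveys in Stochastic Processes*, EMS, 2011.

[11] G. Amir, I. Benjamini, O. Gurel-Gurevich, G. Kozma. Random walk in changing environment. *Stochastic Process. Appl.* 130, 2020.

[12] R. Huang, T. Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. *Electron. Commun. Probab.* 21, 2016.

[13] R. Huang. On random walk on growing graphs. *Ann. Inst. Henri Poincaré Probab. Stat.* 55, 2019.

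[14] K. M. Jansons, G. D. Lythe. Stochastic Stokes drift. *Phys. Rev. Lett.* 81, 1998.

[15] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.* 262, 1956.

[16] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.

[17] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[18] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
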